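# An NUV Prior of Logarithmic Size for M-Level Quantization on a Fixed Range of Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keusch and Loeliger extend their binarizing NUV prior (normal with unknown variance) to $M$ equidistant levels by adding $M-1$ binary variables, which takes $2(M-1)$ unknown variances. We show that logarithmically many variances suffice if the noise variance is confined to a fixed range. For every $M$ and every $0<\varepsilon\le 1/4$, we construct a linear Gaussian model with $O(\log M+\varepsilon^{-55})$ unknown variances, and no hyperprior, in which every local maximum of the type-II likelihood returns exactly the nearest level. This holds for all observations within the range of the levels and all noise variances up to $1/\varepsilon$ that satisfy the known two-level threshold condition with margin $\varepsilon$. For fixed $\varepsilon$, the order $\log M$ is optimal. The constants are far too large for practical use.

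## I. Introduction

Consider a variable $X$ that should take one of $M$ equidistant values inside an otherwise linear Gaussian model, such as one input sample of a multilevel converter. It is attractive to express this requirement by normal densities with unknown variance (NUV), as in sparse Bayesian learning [3]–[5], since all computations then reduce to Gaussian message passing.

For the levels 0 and 1, Keusch and Loeliger [1] proposed the prior
$$\mathcal N(x;0,\theta_a)\,\mathcal N(x;1,\theta_b).\tag{1}$$
Let the likelihood be $\mathcal N(x;\mu,s^2)$ with $0\le\mu\le1$, and let $d<1/2$ be the distance from $\mu$ to the nearest level. By [1, Theorem 2], the type-II likelihood has a maximum that returns this level, and no other extrema, precisely when
$$s^2(1-2d)>d^2.\tag{2}$$

For $M$ levels, [1] and [2] add $M-1$ such variables with equal weights. The size of the prior is then exponential in the resolution in bits. Power-of-two weights would avoid this, but they are reported in [1] to perform poorly. Related difficulties are known elsewhere: the analog-to-digital converter of Tank and Hopfield [6] has spurious local minima, and integer encodings for Ising machines trade size against the spread of the weights [7].

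In this paper, we show that the linear growth in $M$ is avoidable. If $s^2$ is bounded, $\mu$ lies within the range of the levels, and (2) holds with a fixed margin, then $\Theta(\log M)$ variances are necessary and sufficient to exclude all wrong local maxima. We know of no earlier NUV prior of sublinear size with such a guarantee.

The construction uses (1), redundant signed digits in the spirit of Avizienis [8], and NUV factors with a variance floor as in [2, Table I]. Varying one variance at a time goes back to Faul and Tipping [4], and our second-order arguments are related to the concavity argument of Wipf and Rao [5]. The new ingredient is a mechanism that makes carries between digits possible without leaving a digit stuck halfway.

Section II states the problem and the result, and Section III describes the prior. The proofs are in the appendices.

## II. Quantizing with Plain NUV Priors

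### A. The Problem

Let $\ell_0,\ldots,\ell_{n'}$ be affine functions of a real vector $z$. A *plain NUV prior* with $n$ unknown variances $\theta=(\theta_1,\ldots,\theta_n)$ is the marginal $\rho(x,\theta)$ of $X=\ell_0(z)$ under an integrable product
$$\prod_{j=1}^{n}\mathcal N(\ell_j(z);0,\theta_j)\prod_{j=n+1}^{n'}\mathcal N(\ell_j(z);0,\sigma_j^2),\tag{3}$$
where the $\sigma_j^2>0$ are fixed. There is no hyperprior, and each unknown variance occurs in only one factor. A zero variance stands for a Dirac factor; we admit zeros whenever the corresponding $\ell_j$ have linearly independent linear parts. We can then write
$$\rho(x,\theta)=e^{-\phi(\theta)/2}\,\mathcal N\big(x;m(\theta),v(\theta)\big).$$

Type-II estimation maximizes
$$Z(\theta)\triangleq\int\mathcal N(x;\mu,s^2)\,\rho(x,\theta)\,dx$$
and returns the posterior mean $\hat x$. If $v(\theta)=0$, then $\hat x=m(\theta)$.

**Definition.** Let $M\ge2$ and $0<\varepsilon\le1/4$. A plain NUV prior is an *$(M,\varepsilon)$-quantizer* if the following holds. Whenever
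$$0\le\mu\le M-1,\qquad s^2\le1/\varepsilon,\qquad s^2(1-2d)\ge d^2+\varepsilon\tag{4}$$
with $d\triangleq\operatorname{dist}(\mu,\mathbb Z)$, the function $Z$ attains its maximum, and at every local maximum, $v=0$ and $m$ is the integer nearest to $\mu$.

The prior may not depend on $\mu$ or $s^2$. For $s^2=1/\varepsilon$, condition (4) covers every $\mu\in[0,M-1]$ at distance at least $\varepsilon/4$ from the midpoints between levels.

### B. Sums of Binary Variables

Within the family used in [1], no choice of weights gives sublinear size.

**Proposition 1.** Let $X=\beta_0+\sum_{j=1}^J\beta_jX_j$, where the $X_j$ have independent priors (1). If this prior is an $(M,\varepsilon)$-quantizer, then its number $2J$ of unknown variances is at least $M-1$.

The elementary proof is in Appendix A.

### C. The Main Result

**Theorem 1.** There is an absolute constant $C$ such that, for all $M\ge2$ and $0<\varepsilon\le1/4$, there is an $(M,\varepsilon)$-quantizer with at most
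$$C\left(\log M+\varepsilon^{-55}\right)\tag{5}$$
Gaussian factors, counting those with fixed and those with unknown variance. Conversely, every $(M,\varepsilon)$-quantizer has at least $\log_2M$ unknown variances.

The converse is short. The Gaussian (3) has full support on the affine subspace where the $\ell_j$ with $\theta_j=0$ vanish. If $v=0$, then $\ell_0$ equals $m$ on this whole subspace. The set $\{j:\theta_j=0\}$ therefore determines the level, and $2^n\ge M$ follows.

The construction comes next. It is proved correct in Appendices B and C.

## III. The New Prior

### A. Building Blocks

A *bit* is a real variable with the prior (1). It is *pinned* if one of its two variances is zero, and *free* otherwise. A *register* of size $N$ consists of $2N$ bits and has the output
$$w=b_1+\cdots+b_N-b_{N+1}-\cdots-b_{2N}.$$

A *digit* of order $R$, where $R$ is a large integer, has the parameters
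$$g\triangleq1/R,\qquad N\triangleq R^{11},\qquad\alpha\triangleq3R^{-8},\qquad K\triangleq2R^4+1.$$
It consists of a register of size $N$, a fixed factor $\mathcal N(b_i;0,1/g)$ for each bit, and two more variables $a$ and $\xi$ with the factors
$$\mathcal N(a;\alpha w,R^{-2})\;\mathcal N(\xi;R^2a,R^2)\;\mathcal N(\xi;0,\theta_0)\prod_{i=1}^K\mathcal N(a;0,R^{-2}+\theta_i).\tag{6}$$
Its output is $w+\xi$. We call $a$ the *switch* and $\xi$ the *fuse*. The last $K$ factors fit the form (3), since each equals $\int\mathcal N(a-a_i;0,R^{-2})\,\mathcal N(a_i;0,\theta_i)\,da_i$.

A *spring* of radius $r$ is a variable $\zeta$ with the factors $\mathcal N(\zeta;0,\theta)\,\mathcal N(\zeta;c,r^2)$. Here $c=r\sqrt{1+\eta^2}$, and $\eta$ is a small constant.

### B. Adding the Blocks

Fix absolute integer constants $1/\eta$, $R_1$, $P$, $S_0$, each sufficiently large in terms of the preceding ones. Let $S$ and $B$ be the smallest powers of two with
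$$S\ge\max\{S_0,1/\varepsilon\},\qquad B\ge\max\{M,S^{60}\}.$$
The variable $X$ is the weighted sum of the outputs of the following blocks, which share no variables and no variances:

1. the *lowest digit*, of order $S^5$ and weight 1;
2. one digit of order $R_1$ and weight $\beta$, for each power of two $\beta\in[S^2,B)$;
3. the *top register*, of size $P$ and weight $B$;
4. $\eta^{-3}$ springs of radius $r$ and weight 1, for each power of two $r\in[S,\sqrt P\,B]$;
5. a *slack variable* $\zeta$ of weight 1, with the single factor $\mathcal N(\zeta;0,\theta)$.

A digit of order $R$ has $O(R^{11})$ factors, so the size of this prior satisfies (5).

Informally, power-of-two weights cause two problems. First, a heavy bit cannot flip while the total variance is small, even if all lighter bits are exhausted. The fuse releases variance before its register is exhausted, and the switch keeps the fuse from responding only partially. Second, a heavy bit can stop halfway between its levels. The springs then allow the mean to move at little cost, while adding little variance, so such a state is not a local maximum.

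### C. Remarks

1. The factor graph is cycle-free once $(w,a,\xi)$ is grouped within each digit. The cost of one pass of Gaussian message passing is therefore proportional to (5).
2. In a control problem, Theorem 1 applies to each input sample whose incoming message $(\mu,s^2)$ satisfies (4). It does not imply that the whole input sequence is optimal.
3. The theorem concerns local maxima. It does not exclude saddle points, and it says nothing about the speed of expectation maximization.
4. The prior depends on $\varepsilon$. Nothing is claimed for $s^2>1/\varepsilon$, and the prior is not designed to clip observations outside $[0,M-1]$.

## IV. Conclusion

For bounded noise variance, observations in range, and any fixed margin in the threshold condition (2), plain NUV priors need $\Theta(\log M)$ unknown variances to quantize to $M$ levels without wrong local maxima. This is exponentially fewer than any weighted sum of binary variables needs. The true dependence on $\varepsilon$, and the existence of a logarithmic construction with practical constants, remain open.

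## Appendix A: Derivatives and Proof of Proposition 1

### A. The Cost Function

We drop additive constants in $\phi$ and in
$$L\triangleq-2\log Z=\phi+\log W+e^2/W,$$
where $W\triangleq s^2+v$ and $e\triangleq\mu-m$. Let
$$\lambda\triangleq e/W,\qquad\kappa\triangleq1/W-\lambda^2.$$
Since $\hat x=m+\lambda v$, we also have $\lambda=(\mu-\hat x)/s^2$. Along any smooth curve of variances,
$$L'=\phi'-2\lambda m'+\kappa v',\tag{7}$$
$$L''=Q-(v'/W)^2+2\Delta^2/W,\tag{8}$$
where
$$Q\triangleq\phi''-2\lambda m''+\kappa v'',\qquad\Delta\triangleq m'+\lambda v'.$$

A block of weight $\beta$ with parameters $(\phi_i,m_i,v_i)$ contributes $(\phi_i,\beta m_i,\beta^2v_i)$ additively to $(\phi,m,v)$. Working *in the units of a block* means replacing $(W,\lambda,\kappa)$ by $(W/\beta^2,\beta\lambda,\beta^2\kappa)$ and writing $(\phi,m,v)$ for $(\phi_i,m_i,v_i)$. Then $v\le W$, and (7) and (8) remain valid for variations within this block. The quantities $Q$, $v'/W$, and $\Delta^2/W$ are unchanged.

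### B. Bits and Springs

Write the variances of a bit as $\tau p$ and $\tau(1-p)$, with $\tau>0$ and $0\le p\le1$. Let $t\triangleq\tau p(1-p)$. Including the factor $e^{-gb^2/2}$, with $g=0$ for bits outside digits, the parameters of the bit are
$$\phi_b=\log\tau+\frac1\tau+\log(1+gt)+\frac{gp^2}{1+gt},\qquad m_b=\frac p{1+gt},\qquad v_b=\frac t{1+gt}.\tag{9}$$
For a spring, the coordinate $u\triangleq\theta/(\theta+r^2)\in[0,1)$ gives
$$\phi=-\log(1-u)-uc^2/r^2,\qquad m=cu,\qquad v=r^2u.\tag{10}$$

Now fix all variances except those of one bit. All factors other than its two NUV factors, including the likelihood, integrate to a multiple of some $\mathcal N(b;\tilde\mu,\tilde s^2)$. Hence
$$L=\log\tau+1/\tau+\log U+E^2/U,$$
with $U\triangleq\tilde s^2+t$ and $E\triangleq\tilde\mu-p$. Let $\tilde\kappa\triangleq1/U-E^2/U^2$, which is the derivative of the last two terms with respect to $t$. Stationarity in $\tau$ reads
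$$1/\tau=1+t\tilde\kappa.\tag{11}$$
Since $t\tilde\kappa\le1$, this implies $\tau\ge1/2$. For a pinned bit, it implies $\tau=1$.

The following lemma is essentially a part of [1, Theorem 2]; we include a direct proof.

**Lemma 1.** Suppose that a bit is free at a local minimum of $L$, and that $\tilde\kappa\ge0$. Then $0\le\tilde\mu\le1$, and $\tilde d\triangleq\min\{\tilde\mu,1-\tilde\mu\}$ satisfies $\tilde s^2(1-2\tilde d)\le\tilde d^{\,2}$.

*Proof.* By symmetry, assume $p\le1/2$. Stationarity in $p$ gives $2E=\tau(1-2p)U\tilde\kappa$. We have $\tau\le1$ by (11), and $0\le U\tilde\kappa\le1$. Thus $0\le E\le1/2-p$, and $0\le\tilde\mu\le1/2$. Eliminating $\tau$ by (11) gives $2EU(1+t\tilde\kappa)=(1-2p)(U-E^2)$. Since $t\le p$, it follows that
$$(1-2\tilde\mu)U=(1-2p)E^2+2EtU\tilde\kappa\le E^2+2Ep\le\tilde\mu^2.$$
Finally, $U\ge\tilde s^2$. ∎

### C. Proof of Proposition 1

By deleting and complementing bits, we may assume $\beta_j>0$ for $j\ge1$. Let $s^2=4$. A maximizer for $\mu=0$ has all bits pinned and $m=0$. In this configuration, set every bit of weight at most 2 to the value 1, keeping all $\tau=1$. The new value of $X$ is some $y\in[0,2J]$.

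Let $\mu=y+e$ with $0\le e\le3/4$. Flipping any one bit would change $X$ by an amount $h$ with $h>2$ or $h<0$. By (7), the corresponding one-sided derivative of $L$ is
$$\big((1-e^2/4)h^2-2eh\big)/4>0.$$
Moreover, $\tau=1$ is optimal while the bits remain pinned. The configuration is therefore a local minimum of $L$.

The interval $(y+3/8,\,y+3/4]$ contains a point $\mu$ with $d\le3/8$, and the integer nearest to this point is not $y$. The last two conditions in (4) hold there, so the first must fail. Thus $2J+3/4>M-1$, which gives $2J\ge M-1$. ∎

## Appendix B: Analysis of a Single Digit

From now on, we consider a local minimum of $L$ for the prior of Section III. Hats denote posterior means. The constants in $O(\cdot)$ are absolute; in particular, they do not depend on $\eta$, $R_1$, $P$, or $S$.

The derivative of $L$ with respect to the slack variance is $\kappa$. Hence
$$0\le\kappa\le1/W,\qquad|\lambda|\le W^{-1/2},\tag{12}$$
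and the slack variance is zero if $\kappa>0$. In this appendix, we work in the units of one digit of order $R$.

### A. The Bits

Let $\bar m=\sum\pm m_b$ and $\bar v=\sum v_b$, summed over the register. Then $|\bar m|\le R^{11}$ and $\bar v\le2R^{12}$.

Integrating (6) over $a$ and $\xi$ leaves a multiple of $e^{-\delta w^2/2}$, where $0\le\delta\le\alpha^2R^2=9R^{-14}$. Conditioned on $w$, the fuse has mean $\iota w$ and variance $v_\xi$, where
$$0\le\iota\le\alpha R^2=3R^{-6},\qquad\frac{\theta_0R^2}{\theta_0+R^2}\le v_\xi\le2R^2.\tag{13}$$
These coefficients do not depend on the variances of the bits. With $D\triangleq1+\delta\bar v$, and up to a term in $\phi$ that does not depend on those variances either,
$$\phi=\sum\phi_b+\log D+\frac{\delta\bar m^2}D,\qquad m=\frac{(1+\iota)\bar m}D,\qquad v=v_\xi+\frac{(1+\iota)^2\bar v}D.\tag{14}$$

The numbers $\delta$, $\iota$, $\delta\bar m$, and $\delta\bar v$ are all $O(g^2)$. As functions of $(\bar m,\bar v)$, the three quantities $\phi-\sum\phi_b$, $m-\bar m$, and $v-\bar v$ therefore have first and second derivatives $O(g^2)$. We also obtain
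$$|m|\le2R^{11},\qquad\bar v/2\le v\le3R^{12}.\tag{15}$$

**Lemma 2.** Every bit has $1/2\le\tau\le2$ and $\tilde\kappa=\kappa+O(g+g/W)$. When its parameter $p$ is varied with $\tau$ fixed,
$$m'=\pm1+O(g),\qquad v'=\tau(1-2p)+O(g),\qquad\phi'=O(g),\tag{16}$$
$$\phi'=g+O(g^2+g/W),\tag{17}$$
$$Q\le-\kappa+O(g^2+g|\lambda|+g/W).\tag{18}$$
The bound (18) also holds along any unit direction in the parameters $p$ of two bits. For the top register, in its units, all these statements hold with $g=0$.

*Proof.* Let $\omega=1/(1+gt)$. Differentiating (9) and (14) with respect to $t$ gives
$$\tilde\kappa=g\omega+\omega^2\Big(\kappa\big(1+O(g^2)\big)+O(g^2+g|\lambda|)\Big).\tag{19}$$
We have $t\omega^2\le v_b\le\min\{1/g,2W\}$, so (12) gives $|\lambda|v_b\le\sqrt{2/g}$. Hence $t\tilde\kappa\ge-O(\sqrt g)$, and (11) yields $\tau\le2$.

It follows that $\omega=1+O(g)$. Since $|\lambda|\le1+1/W$, (19) gives the claim about $\tilde\kappa$. By (11), we then have $\tau-1=O(g+1/W)$.

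For $\tau\le2$, the expansions
$$\phi_b=\log\tau+1/\tau+g(t+p^2)+O(g^2),\qquad m_b=p+O(g),\qquad v_b=t+O(g)$$
hold together with their first two derivatives in $p$. Moreover,
$$(t+p^2)'=1+(\tau-1)(1-2p),\qquad(t+p^2)''=2(1-\tau),\qquad t''=-2\tau\le-1.$$
This proves (16)–(18). For two different bits, the mixed derivatives of $\phi$, $m$, and $v$ are $O(g^2)$ by (14), and they are absorbed in the error term of (18).

For the top register, $\tilde\kappa=\kappa\ge0$ and the expansions are exact. ∎

### B. The Switch

**Lemma 3.** Either $|\hat a|\le1/R$ or $|\hat a|\ge R/2$.

*Proof.* Let $T_i=R^{-2}+\theta_i$. Then $\partial L/\partial T_i=1/T_i-\mathbb E[a^2]/T_i^2$, where the expectation is under the posterior. Hence all $T_i$ equal $T\triangleq\max\{R^{-2},\mathbb E[a^2]\}$. If $T=R^{-2}$, then $|\hat a|\le1/R$.

Otherwise, we can vary all $T_i$ together in both directions. Without these $K$ factors, the whole model, including the likelihood, gives $a$ a marginal $\mathcal N(a;a_0,\sigma^2)$. A marginal variance is at least the conditional variance, so (6) gives $\sigma^2\ge1/(2R^2)$. With $V\triangleq T+K\sigma^2$,
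$$L=(K-1)\log T+\log V+Ka_0^2/V.$$
Thus $V^2\,dL/dT=\psi(T)-Ka_0^2$, where $\psi(T)\triangleq V+(K-1)V^2/T$. A local minimum requires
$$0\le\psi'(T)=K-(K-1)K^2\sigma^4/T^2.$$
Therefore $T\ge(K-1)\sigma^2\ge R^2$. The posterior variance of $a$ is at most $T/K$, so $\hat a^2\ge T(1-1/K)\ge R^2/4$. ∎

### C. The Fuse

Consider the digit alone, without the factor $\mathcal N(\xi;0,\theta_0)$. Then $\xi$ is $R^2a$ plus independent zero-mean noise of variance $R^2$. In turn, $a$ is $\alpha'w$ plus independent zero-mean noise, where $0\le\alpha'\le\alpha$. The variable $w$ has variance at most $\bar v$, and its mean has absolute value at most $|\bar m|$.

Hence $\xi$ has a law $\mathcal N(\xi;c,r^2)$, and the output $w+\xi$ is $\nu\xi$ plus an independent Gaussian, where
$$r\ge R,\qquad|c|\le\alpha R^2|\bar m|\le3R^5,\qquad1\le\nu\le1+\alpha\bar v.\tag{20}$$
Up to constants, the dependence on $\theta_0$ is thus given by (10), with these values of $c$ and $r$ and with weight $\nu$. For $u=\theta_0/(\theta_0+r^2)$ and $y\triangleq c/r^2+\nu\lambda$, we obtain
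$$\frac{\partial L}{\partial u}=\frac1{1-u}-\frac{c^2}{r^2}-2\lambda\nu c+\kappa\nu^2r^2=\frac1{1-u}+\frac{\nu^2r^2}W-r^2y^2.\tag{21}$$
This derivative is nonnegative, and it is zero if $\theta_0>0$. Also, $\hat\xi=ur^2y$.

**Lemma 4.** Suppose that $1/R\le W\le R^2/2$. Then $|\hat w|<N$. If moreover $\theta_0>0$, then $\kappa\le2/(R\sqrt W)$.

*Proof.* From $v_\xi\le W$ and (13), we get $\theta_0\le R^2$, and hence $u\le1/2$. From $\bar v\le2W$ and (20), we get $\nu\le2$. Thus (21) gives
$$y^2\le2/R^2+4/W\le5/W.$$

The posterior mean maximizes the posterior density. Stationarity of this density in $\xi$ gives
$$\lambda+\hat a=\frac{\hat\xi}{\theta_0}+\frac{\hat\xi}{R^2}=\frac{1+\theta_0/R^2}{1+\theta_0/r^2}\;y.\tag{22}$$
This identity holds for every $\theta_0>0$, and the equality of its outer terms extends to $\theta_0=0$ by continuity. The coefficient of $y$ lies in $[1,2]$. Therefore $|\hat a|\le6/\sqrt W\le6\sqrt R<R/2$, and Lemma 3 gives $|\hat a|\le1/R$. By (22), $|\hat\xi|/R^2\le|\lambda+\hat a|\le R$.

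Stationarity of the density in $a$ gives
$$\alpha\hat w=\Big(\frac K{TR^2}+2\Big)\hat a-\frac{\hat\xi}{R^2}.$$
Since $TR^2\ge1$, it follows that
$$\alpha|\hat w|\le(K+2)/R+R<3R^3=\alpha N.$$

If $\theta_0>0$, then (21) gives $|y|\ge W^{-1/2}$, and (22) gives $|\lambda|+1/R\ge W^{-1/2}$. Thus
$$\kappa=(W^{-1/2}-|\lambda|)(W^{-1/2}+|\lambda|)\le2/(R\sqrt W).\qquad∎$$

**Lemma 5.** If $W\ge1/R$, then $|\lambda|\le2\kappa+O(g)$.

*Proof.* For $W>R^2/2$, this follows from (12). Otherwise, Lemma 4 shows that the register is not pinned at $N$ or at $-N$. Some parameter $p$ can therefore be moved so that $m$ changes in the direction of $\lambda$. By (7) and (16),
$$0\le O(g)-2|\lambda|\big(1+O(g)\big)+\kappa\big(2+O(g)\big),$$
which proves the claim. ∎

## Appendix C: Proof of Theorem 1

By (4) and $S\ge1/\varepsilon$, we have
$$1/S\le s^2\le S,\qquad s^2(1-2d)-d^2\ge1/S.\tag{23}$$

### A. Existence of a Maximum

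Bounding Gaussian densities by their peak values shows that $Z$ is at most a constant times a product of bounded terms. There is one term $\tau^{-1/2}e^{-1/(2\tau)}$ for each bit, and one term $(c_j+\theta_j)^{-1/2}$ with $c_j>0$ for every other unknown variance.

Hence $Z\to0$ when some $\tau$ tends to zero or some variance tends to infinity. Since $Z$ is positive and continuous, it attains its maximum. It remains to examine an arbitrary local minimum of $L$.

### B. Large Variance Implies a Small Residual

By (10), (15), and the choice of $B$, the sum of $|\mu|$ and the absolute weighted means of all blocks other than the top register is at most
$$\big(2+2R_1^{11}+4\eta^{-3}\sqrt P\big)B<PB.$$
If $\lambda\ne0$ and the top register were pinned at $P\operatorname{sgn}\lambda$, then $\mu-m$ and $\lambda$ would have opposite signs. This is impossible. The argument of Lemma 5 therefore gives $|\lambda|\le2\kappa$ in the units of the top register.

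In the original units, this bound and Lemma 5 give
$$|\lambda|\sqrt W\le\frac{2B}{\sqrt W}\qquad\text{and}\qquad|\lambda|\sqrt W\le\frac{2\beta}{\sqrt W}+O\Big(\frac{\sqrt W}{\beta R}\Big).\tag{24}$$
The second bound holds for every digit of order $R$ and weight $\beta\le\sqrt W$. We claim that
$$W\ge S^2\quad\Longrightarrow\quad|\lambda|\sqrt W\le\eta/8,\ \text{ and hence }\ \kappa\ge1/(2W).\tag{25}$$

If $S\le\sqrt W\le S^3$, the lowest digit gives $|\lambda|\sqrt W=O(1/S)$. If $\sqrt W>S^3$, choose a power of two $\beta\in[\eta\sqrt W/64,\,\eta\sqrt W/32]$; then $\beta\ge S^2$. For $\beta\ge B$, the first bound in (24) suffices. For $\beta<B$, the digit of weight $\beta$ gives the bound $\eta/16+O(1/(\eta R_1))\le\eta/8$. This proves (25).

### C. The Springs

By (7) and (10), every spring satisfies
$$\frac u{1-u}=\max\{0,\ \eta^2+2\lambda c-\kappa r^2\}.\tag{26}$$
Suppose that $W\ge S^2$, and let $h=r/\sqrt W$. By (25) and $c\le2r$, the second entry of the maximum lies between
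$$\eta^2-\eta h/2-h^2\qquad\text{and}\qquad\eta^2+\eta h/2-h^2/2.$$
Thus $u\le9\eta^2/8$ for all springs, $u=0$ if $h\ge2\eta$, and $u>0$ if $h\le\eta/2$. Summing the geometric series over the radii shows that
$$W\ge S^2\quad\Longrightarrow\quad\text{the springs contribute at most }6\eta W\text{ to }W.\tag{27}$$

**Lemma 6.** Suppose that $W\ge S^3$. Vary the parameter $p$ of a free bit, or the parameter $u$ of a fuse with $\theta_0>0$. Then
$$Q+257\,\eta\,\Delta^2/W\ge(v')^2/(2W^2).\tag{28}$$

*Proof.* By (15), the digits and $s^2$ together contribute at most $PB^2$ to $W$. The same bound holds for the top register, since $\tau\le2$. The slack variance is zero by (25). With (27), we obtain $W\le4PB^2$.

The prior therefore contains $\eta^{-3}$ springs of some radius $r\in[\eta\sqrt W/4,\,\eta\sqrt W/2]$. They satisfy $0<u<1/2$ and $c+\lambda r^2\ge r/2$.

Along with the given variation, move the parameter $u$ of each of these springs at the rate $-\eta^3\Delta/(c+\lambda r^2)$. The combined variation then has no $\Delta$-term in (8). The springs add at most $16\eta^3\Delta^2/r^2\le256\eta\Delta^2/W$ to $Q$. They change $v'$ by at most $2r|\Delta|\le\eta\sqrt W|\Delta|$.

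The combined variation is feasible in both directions, so (8) gives
$$0\le L''\le Q+\frac{256\eta\Delta^2}W-\frac{(v')^2/2-\eta^2W\Delta^2}{W^2}.$$
This implies (28). ∎

### D. Excluding Large Variance

Suppose that $W\ge S^3$. We show that all bits are pinned and that all fuses have $\theta_0=0$.

Work in the units of a digit or of the top register, and let $\gamma=W^{-1/2}$ in these units. By (25), $|\lambda|\le\eta\gamma/8$ and $\gamma^2/2\le\kappa\le\gamma^2$.

*Bits, for $\gamma\le g/\sqrt\eta$.* By (7), (16), and (17),
$$\partial L/\partial p=g\big(1+O(\sqrt\eta+g/\eta)\big)>0.$$
Hence all bits of the block have $p=0$.

*Bits, for $\gamma>g/\sqrt\eta$.* Suppose that a bit is free. By (18),
$$Q\le-\gamma^2/2+O(\eta+g)\gamma^2\le-\gamma^2/4.$$
Stationarity gives $\kappa v'=2\lambda m'-\phi'=O(\gamma)$. Thus $v'=O(1/\gamma)$ and $\Delta=O(1)$. The left side of (28) is then at most $-\gamma^2/4+O(\eta)\gamma^2<0$, a contradiction.

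*Fuses.* All bits are now known to be pinned, so $\nu=1$ by (20). Suppose that $\theta_0>0$, and let $k=r^2/W$ with $r$ as in (20). When $u$ is varied, (10) and (21) give
$$Q=\frac1{(1-u)^2},\qquad\frac{v'}W=k,\qquad\frac{\Delta^2}W=k\Big(\frac1{1-u}+k\Big).$$
Also, $u\le1/k$, since $r^2u\le W$. If $k\ge4$, the left side of (28) is at most $k^2/9+O(\eta)k^2$, which is less than $k^2/2$.

Thus $k<4$, and $\gamma<2/r\le2g\le g/\sqrt\eta$. By the first case, all bits of this digit have $p=0$, so $c=0$ by (20). But then (21) is positive, contradicting $\theta_0>0$.

In the original units, only $s^2$ and the springs now contribute to $W$. This gives $W\le S+6\eta W$, which contradicts $W\ge S^3$. We conclude that $W<S^3$.

### E. Pinning All but One Bit

Lemma 5, applied to the lowest digit, gives $|\lambda|\le2\kappa+O(S^{-5})$. Since $\kappa+\lambda^2=1/W>S^{-3}$, it follows that
$$\kappa\ge S^{-3}/2,\qquad|\lambda|\le3\kappa.\tag{29}$$
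In particular, the slack variance is zero.

Consider the top register or a digit of order $R_1$. Its weight is at least $S^2$, so in its units,
$$W\le1/S,\qquad\kappa\ge S/2,\qquad|\lambda|\le3\kappa/S^2.$$
Each of its bits has $v_b\le2/S$, and hence $p(1-p)=O(1/S)$. By (16), $|v'|\ge1/4$, and
$$L'/\kappa=v'+O(1/S)\ne0.$$
Thus all these bits are pinned. For the fuse of such a digit, we then have $\nu=1$, $r\ge R_1$, and $|c|\le3R_1^5$. The derivative (21) is therefore positive for large $S$, so $\theta_0=0$.

The lowest digit also has $\theta_0=0$. Otherwise, Lemma 4 and $W\ge1/S$ would give $\kappa\le2S^{-9/2}$, contrary to (29).

Suppose that the lowest digit has two free bits. Since $\Delta$ is linear in the direction of variation, there is a unit direction in their parameters $p$ with $\Delta=0$. By (8), (18), and (29),
$$L''\le Q\le-\kappa+O(S^{-4})<0,$$
which is impossible. Thus at most one bit is free, and it contributes at most $1/2$ to $W$.

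By (27), $W\ge S^2$ would now imply $W\le S+1/2+6\eta W$, which is false. Hence $W<S^2$. Since $\kappa+9\kappa^2\ge1/W$ by (29), we get $\kappa\ge S^{-2}/2$. Every spring has $r\ge S$, so
$$\eta^2+2\lambda c-\kappa r^2\le\eta^2-\kappa(r^2-12r)\le\eta^2-1/4<0.$$
By (26), all springs have $u=0$.

### F. The Last Bit

Suppose that one bit $b$ of the lowest digit is free. Then $X=j\pm b$ for an integer $j$, and the register of this digit has the output $w_0\pm b$ with $|w_0|\le N$. The Gaussian function seen by this bit is proportional to
$$\exp\!\big(-gb^2/2-\delta(w_0\pm b)^2/2\big)\,\mathcal N(b;\mu',s^2),\qquad\mu'\triangleq\pm(\mu-j).$$
Since $g=S^{-5}$, $\delta N=O(g)$, and $s^2\le S$, its parameters are
$$\tilde s^2=s^2\big(1+O(S^{-4})\big),\qquad\tilde\mu=\mu'\big(1+O(S^{-4})\big)+O(S^{-4}).$$

By Lemma 2 and (29), $\tilde\kappa=\kappa+O(S^{-4})>0$, so Lemma 1 applies. It gives $\tilde\mu\in[0,1]$, and hence $\tilde d=d+O(S^{-4})$. It also gives $\tilde s^2(1-2\tilde d)\le\tilde d^{\,2}$. Therefore
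$$s^2(1-2d)-d^2\le O(S^{-3}),$$
contradicting (23).

Thus all bits are pinned, $v=0$, $W=s^2$, and $m$ is an integer. By Lemma 4, some bit of the lowest digit can be moved so that $m$ changes in the direction of $e$. This bit has $\tau=1$, so (7), (12), and (16) give $2|\lambda|\le\kappa+O(S^{-4})$. Multiplying by $s^4\le S^2$ yields
$$s^2(2|e|-1)+e^2\le O(S^{-2}).$$
This is impossible for $|e|\ge1/2$. Hence $m$ is the integer nearest to $\mu$, and Theorem 1 is proved. ∎
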